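# Drift Along the Solution Set in Inexact Newton Methods for Under-Determined Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F:\mathbb R^m\to\mathbb R^n$ with $m>n\ge2$, and apply a globalized inexact Newton method to $F(x)=0$, with steps orthogonal to the null space of the Jacobian and forcing terms satisfying $\sum(1-\eta_k)=\infty$. For square systems, the iterates converge whenever they have a limit point at which the Jacobian is invertible. The known under-determined version of this theorem needs an extra bound on the step lengths, which GMRES steps can violate. We ask what happens without it.

We answer this for real analytic $F$ near a full-rank solution, forcing terms bounded away from zero, and steps that do not overshoot the minimum of the linear model norm, such as those of unrestarted GMRES. The answer depends on $F$ through one number $\nu\in\{2,3,\dots,\infty\}$, its *holonomy order*. Put $\rho_k=\eta_0\cdots\eta_{k-1}$. All such sequences started near the solution converge if and only if $\nu=\infty$ or
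$$\sum_k\sqrt{1-\eta_k}\,\rho_k^{\nu}<\infty\quad\text{and}\quad\sum_k\rho_k^{2\nu}<\infty .$$

The discretized Bratu problem has $\nu=2$. When the criterion fails for it, suitably chosen steps make any compact arc of a regular solution branch the set of limit points. We also give a polynomial system with uniformly full-rank Jacobian on which a fully specified Newton–GMRES iteration has $\|F(x_k)\|\sim(2k)^{-1/4}$ and circles forever. For non-overshooting steps, the exponent $1/4$ cannot be increased.

## 1 Introduction

Simonis [11] extended inexact Newton methods to under-determined systems by requiring each step to be orthogonal to the null space of the Jacobian. Such a step is nearly perpendicular to the solution set, so one might expect the iterates to behave as they do for a square system. Two details of [11] suggest otherwise. Its global convergence theorem has a hypothesis that the square theorem of Eisenstat and Walker [3] does not need. Its experiments also record different methods reaching different solutions of the Bratu problem from the same initial guess. This paper determines how far steps that are perpendicular to the solution set can carry the iterates along it.

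The mechanism is as follows. A GMRES step with relative linear residual $\eta$ shortens the residual by the fraction $1-\eta$, but turns it through the angle $\arccos\eta\approx\sqrt{2(1-\eta)}$. If $\eta_k\to1$, the residual can wind around the origin many times while barely decreasing. Each turn displaces the iterate slightly along the solution set, and the displacements may have an infinite sum.

The displacement caused by a closed path is known in robotics. Klein and Huang [4] observed that pseudo-inverse control of a redundant arm is not repeatable, and Shamir and Yomdin [10] characterized repeatability by Lie brackets; see also [9]. Moving in a bracket direction by periodic inputs is a standard control technique [5], and our changes of variable are those of classical averaging. Our contribution is to determine exactly when this effect survives the decay of the residual in an inexact Newton iteration.

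The convergence theorems known to us for non-isolated solutions apply to sequences of finite length. They include those for the normal flow method [13], its damped and rank-deficient versions [6, 14], the inexact methods of [11], and descent methods under Łojasiewicz-type conditions [1, 7]. Our sufficient conditions also cover sequences of infinite length.

Section 2 gives background, Section 3 the convergence theory, and Section 4 the test problems.

## 2 Overview

### 2.1 Preliminaries

- Norms are Euclidean, $m>n\ge2$, $d=m-n$, and $\mathbb S$ is the unit sphere of $\mathbb R^n$.
- $F$ is continuously differentiable. A *regular solution* is a point $x_*$ with $F(x_*)=0$ and $\operatorname{rank}F'(x_*)=n$. Near it, the solutions form a $d$-dimensional manifold $M$, and the pseudo-inverse $F'^+=F'^T(F'F'^T)^{-1}$ is bounded.
- We write $r_k=\|F(x_k)\|$. For a single step from $x$ to $x_+=x+s$, we write $r=\|F(x)\|$, $r_+=\|F(x_+)\|$, and $\ell=F(x)+F'(x)s$.
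- Numbers $t,\eta_{\min}\in(0,1)$ are fixed. A *forcing sequence* is a sequence $\eta_k\in[\eta_{\min},1)$ with $\sum(1-\eta_k)=\infty$.
- Positive constants $C$ and $\kappa$, and those implied by $O(\cdot)$, may change from line to line. They do not depend on $k$, the initial guess, or the forcing sequence.

### 2.2 Globalized Inexact Newton Methods

Inexact Newton methods are due to Dembo, Eisenstat and Steihaug [2]. We study the following version from [11].

**Algorithm GINMU.** Given $x_0$, for $k=0,1,\dots$ set $x_{k+1}=x_k+s_k$, where $\eta_k\in[0,1)$ and
$$\|F(x_k)+F'(x_k)s_k\|\le\eta_kr_k,\qquad s_k\perp\operatorname{Null}F'(x_k),\tag{2.1}$$
$$r_{k+1}\le[1-t(1-\eta_k)]\,r_k.\tag{2.2}$$

**Theorem 1** ([3]). *In the square case, suppose $\sum(1-\eta_k)=\infty$. Then $F(x_k)\to0$, and $x_k$ converges to any limit point at which $F'$ is invertible.*

**Theorem 2** ([11, Theorem 8]). *For $m>n$, the same holds for a limit point $x_*$ at which $F'$ has full rank, provided there is a $\Gamma$ such that*
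$$\|s_k\|\le\Gamma(1-\eta_k)r_k\tag{2.3}$$
*for all large $k$ with $x_k$ near $x_*$.*

### 2.3 Admissible Steps

The steps in [11] come from an adaptation of GMRES [8] that extends Walker's [12]. One chooses an isometry $Q$ of $\mathbb R^n$ onto $(\operatorname{Null}F'(x))^\perp$, applies GMRES to $F'(x)Q\zeta=-F(x)$ starting from zero, and sets $s=Q\zeta$. Without restarts, $\ell\perp F'(x)s$. If $\|\ell\|=\eta r$, then $\|F'(x)s\|=\sqrt{1-\eta^2}\,r$, so (2.3) fails as $\eta\to1$.

**Definition 1.** A step $s$ is *admissible* for $\eta\in[0,1)$ if
$$\|\ell\|\le\eta r,\qquad s\perp\operatorname{Null}F'(x),\qquad \ell^TF'(x)s\le0 .$$
It is a *minimal-residual step* if, in addition, $\ell^TF'(x)s=0$. A sequence is admissible if each $s_k$ is admissible for $\eta_k$.

The last inequality says that $s$ does not pass the minimum of the linear model norm on its own ray. It defines a convex set of steps containing zero. It therefore holds for unrestarted GMRES steps, their backtracked versions, trust-region steps and dogleg steps.

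Every nonzero minimal-residual step $s$ is a GMRES step for some $Q$. Indeed, if $QF(x)$ is parallel to $s$, the first iteration returns $s$.

**Lemma 1.** *Let $F'$ be Lipschitz near a regular solution $x_*$. If $x$ is near $x_*$ and $s$ is admissible for $\eta$, then*
$$r-r_+\ge(1-Cr)(1-\eta)r,\qquad\|s\|^2\le Cr(r-r_+).\tag{2.4}$$
*In particular, (2.2) holds automatically near $x_*$.*

*Proof.* Admissibility gives $r^2\ge\|\ell\|^2+\|F'(x)s\|^2$ and $s=F'(x)^+F'(x)s$. Hence $\|s\|^2\le Cr(r-\|\ell\|)$. Since $\|F(x_+)-\ell\|\le C\|s\|^2$, we obtain $r-r_+\ge(1-Cr)(r-\|\ell\|)$. Both estimates follow. ∎

## 3 Methods and Theories

### 3.1 Systems with a Lipschitz Jacobian

We follow a point associated with $x_k$ that moves much less than $x_k$ does. The next lemma is the usual trapping argument, in the form needed for this purpose.

**Lemma 2.** *Let a GINMU sequence have the regular solution $x_*$ as a limit point. Let $P$ be defined near $x_*$, with $P(x)=x+O(\|F(x)\|)$. If $\|P(x_{k+1})-P(x_k)\|$ is summable over those $k$ for which $x_k$ lies in some neighborhood of $x_*$, then $x_k\to x_*$.*

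*Proof.* The $r_k$ decrease to zero, and $\|s_k\|\le Cr_k$ near $x_*$. While $x_j,\dots,x_{k-1}$ stay in a small neighborhood, $\|x_k-x_j\|$ is at most $Cr_j$ plus the tail of the series from $j$. Take $j$ large with $x_j$ close to $x_*$. By induction, the sequence never leaves the neighborhood, and the bound is as small as we please. ∎

We also use an elementary fact. For nonincreasing $r_k\ge0$ and $\nu\ge1$,
$$\sum_{k\ge1}k^{-1/2}r_k^\nu<\infty\quad\Longrightarrow\quad\sum_k r_k^{\nu-1/2}(r_k-r_{k+1})^{1/2}<\infty.\tag{3.1}$$
By Cauchy–Schwarz, the terms on the right with $2^i\le k<2^{i+1}$ add up to at most $2^{i/2}r_{2^i}^\nu$. Cauchy's condensation test then gives (3.1).

**Theorem 3.** *Let a GINMU sequence have the regular solution $x_*$ as a limit point, and let $F'$ be Lipschitz near $x_*$. If $r_k\|s_k\|$ is summable over those $k$ for which $x_k$ lies in some neighborhood of $x_*$, then $x_k\to x_*$. Each of the following is sufficient:*

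1. *condition (2.3);*
2. *$\sum r_k^2<\infty$;*
3. *the sequence is admissible and $\sum k^{-1/2}r_k^2<\infty$.*

*Proof.* Let $P(x)=x-F'(x)^+F(x)$. Since $s=F'(x)^+F'(x)s$,
$$P(x_+)-P(x)=F'(x)^+\big(\ell-F(x_+)\big)+\big(F'(x)^+-F'(x_+)^+\big)F(x_+)=O(r\|s\|).$$
Lemma 2 gives the first assertion. In case 1, $\|s_k\|\le(\Gamma/t)(r_k-r_{k+1})$. In case 2, use $\|s_k\|\le Cr_k$. In case 3, use (2.4) and (3.1). ∎

### 3.2 The Holonomy Order

**Hypothesis 1.** *$F$ is real analytic near the regular solution $x_*$.*

We assume this through Section 3.4. For $a\in\mathbb R^n$, define the vector field $X_a(x)=F'(x)^+a$, and put
$$\Omega(a,b)=[X_a,X_b]=X_b'X_a-X_a'X_b .$$
Since $F'X_a=a$ is constant, $\Omega(a,b)\in\operatorname{Null}F'$.

Parametrize $M$ analytically by $\psi(y)$, where $y$ lies in a ball of $\mathbb R^d$ and $\psi(0)=x_*$. Let $\Phi(y,z)$ be the point reached from $\psi(y)$ by following $X_z$ for unit time. Then $F(\Phi(y,z))=z$, and $\Phi'(0,0)=[\psi'(0),F'(x_*)^+]$ is invertible. Thus $(y,z)$ are analytic coordinates near $x_*$. The point $\pi(x)=\psi(y)$ is the solution reached from $x$ by the continuous normal flow.

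In these coordinates, $X_a=(A(y,z)a,\,a)$ for an analytic matrix $A$. The curves $\tau\mapsto(y,\tau z)$ are integral curves of $X_z$, so $A(y,z)z=0$. It follows that $A(y,0)=0$, and that the part of $A(y,z)a$ linear in $z$ is skew in $(z,a)$. Computing the bracket at $z=0$ gives
$$A(y,z)a=\tfrac12\Omega_y(z,a)+O(\|z\|^2\|a\|),\tag{3.2}$$
where $\Omega_y$ is $\Omega$ at $\psi(y)$, expressed in the coordinate $y$. For a step $s\perp\operatorname{Null}F'(x)$, Taylor's theorem gives
$$y_+-y=A(y,z)F'(x)s+O(\|s\|^2).\tag{3.3}$$

Write $z=rq$ with $q\in\mathbb S$. Given a piecewise smooth path $c$ in $\mathbb S$, a *lift* at radius $r$ is a curve with $F(x)=rc$ and $x'=F'(x)^+rc'$. In coordinates,
$$y'=rA(y,rc)c'.\tag{3.4}$$
For a loop $c$, let $h_c(y,r)$ be the end value of (3.4) started at $y$. This map is analytic near $(0,0)$.

**Definition 2.** The *holonomy order* $\nu$ of $F$ at $x_*$ is the supremum of the integers $j$ such that $h_c(y,r)-y=O(r^j)$ near $(0,0)$ for every loop $c$.

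Thus lifts of loops fail to close by $O(r^\nu)$, a description that does not depend on $\psi$. By (3.2), $\nu\ge2$. If the fields $X_a$ commute, as they do for linear systems, then $A=0$ and $\nu=\infty$.

**Lemma 3.** *Let $x\in M$, $J=F'(x)$, $G=JJ^T$ and $\xi\in\operatorname{Null}J$. Let $\dot J$ be the derivative of $F'$ at $x$ in the direction $\xi$. Then*
$$\xi^T\Omega(a,b)=b^TG^{-1}(\dot JJ^T-J\dot J^T)G^{-1}a.\tag{3.5}$$
*Moreover, $\nu=2$ if and only if $\dot JJ^T$ is nonsymmetric for some $x\in M$ near $x_*$ and some such $\xi$.*

*Proof.* Differentiate $X_b=F'^T(F'F'^T)^{-1}b$. Using $J\xi=0$ and the symmetry of $F''$, we get $\xi^TX_b'X_a=b^TG^{-1}\dot JJ^TG^{-1}a$. This gives (3.5).

By (3.2), $h_c(y,r)-y=\frac12r^2\int\Omega_y(c,c')\,d\tau+O(r^3)$. For the great circle through orthonormal $a,b$, the integral is $2\pi\Omega_y(a,b)$. Hence $\nu=2$ exactly when $\Omega_y\not\equiv0$. ∎

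We next correct $y$ so that it varies only at order $r^\nu$ along lifts. Functions of $q\in\mathbb S$ are extended to be constant on rays near $\mathbb S$. A one-form at $q$ is regarded as a linear map on $\mathbb R^n$ that vanishes on $q$. For an $\mathbb R^d$-valued function $Y(y,r,q)$, define the one-form
$$DY=\partial_qY+(\partial_yY)\,rA(y,rq).$$
The derivative of $Y$ along a lift is $(DY)c'$.

**Lemma 4.** *There is a function $Y=y+r^2E(y,r,q)$, with $E$ smooth for small $(y,r)$ and all $q\in\mathbb S$, such that the following hold.*

1. *If $\nu=\infty$, then $DY=0$.*
2. *If $\nu<\infty$, then $DY=r^\nu B(y,r,q)$ with $B$ analytic, and $\oint_cB(y,0,\cdot)\not\equiv0$ for some loop $c$.*

*Proof.* Suppose $\nu<\infty$. The function $Y_2=y$ has $DY_2=r^2B_2$. Assume that $Y_j=y+O(r^2)$ is analytic and that $DY_j=r^jB_j$. Integrating along the lift of a loop, and using $\partial_yY_j=I+O(r^2)$, gives
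$$h_c(y,r)-y=r^j\oint_cB_j(y,0,\cdot)+O(r^{j+1}).$$
If $j<\nu$, every such integral vanishes for $y$ near $0$, and hence on the whole ball by analyticity. Then $B_j(y,0,\cdot)=\partial_q\chi(y,\cdot)$ for an analytic $\chi$. The function $Y_{j+1}=Y_j-r^j\chi$ has $DY_{j+1}=O(r^{j+1})$. At $j=\nu$, some integral is not identically zero, by Definition 2.

Suppose $\nu=\infty$. For loops of length at most $4\pi$, the maps $h_c$ are analytic on a common ball. All Taylor coefficients of $h_c-y$ vanish, so $h_c=y$ on that ball. Fix $\bar q\in\mathbb S$. Let $Y(y,r,q)$ be the end value of (3.4), started at $y$, along any path from $q$ to $\bar q$ of length at most $2\pi$. This is independent of the path and constant along lifts. It is smooth because, locally, the path can be chosen to depend smoothly on $q$. Finally, $Y-y$ is divisible by $r^2$ because the right side of (3.4) is. ∎

We regard $Y$ as a function of $x$, equal to $y$ on $M$. Then $\psi(Y(x))=x+O(\|F(x)\|)$. When $\nu=\infty$, terms with $\nu$ in an exponent are read as zero.

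**Lemma 5.** *Let $x$ be near $x_*$, with $r>0$, and let $s$ be admissible. Put $q_+=q$ if $r_+=0$. Then*
$$Y(x_+)-Y(x)=r^\nu B(y,r,q)(q_+-q)+O\big(r(r-r_+)\big),\tag{3.6}$$
$$\|Y(x_+)-Y(x)\|\le Cr^{\nu-1/2}(r-r_+)^{1/2}+Cr(r-r_+).\tag{3.7}$$

*Proof.* We have $r\|q_+-q\|\le2\|z_+-z\|\le C\|s\|$. By (2.4),
$$r^2\|q_+-q\|^2\le Cr(r-r_+).\tag{3.8}$$
Also $F'(x)s=z_+-z+O(\|s\|^2)$ and $z_+-z=r(q_+-q)-(r-r_+)q_+$. Since $A=O(r)$, equation (3.3) becomes
$$y_+-y=rA(y,rq)(q_+-q)+O\big(r(r-r_+)\big).$$

Replacing $r_+$ by $r$ in $Y(y_+,r_+,q_+)$ changes it by $O(r(r-r_+))$. Now expand in $(y,q)$ at fixed $r$. The linear part is $DY(q_+-q)+O(r(r-r_+))$. The remainder is $O(r^2\|y_+-y\|^2+r^2\|q_+-q\|^2)$, which is also $O(r(r-r_+))$. This proves (3.6), and (3.8) then gives (3.7). ∎

### 3.3 Sufficient Conditions for Convergence

**Theorem 4.** *Assume Hypothesis 1, and let $x_*$ be a limit point of an admissible GINMU sequence. If $\nu=\infty$ or $\sum k^{-1/2}r_k^\nu<\infty$, then $x_k\to x_*$.*

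*Proof.* Apply Lemma 2 to $P=\psi\circ Y$, using (3.7) and (3.1). ∎

For a forcing sequence, let $\rho_0=1$ and $\rho_k=\eta_0\cdots\eta_{k-1}$, and define
$$S_\nu=\sum_{k\ge0}\sqrt{1-\eta_k}\,\rho_k^\nu+\Big(\sum_{k\ge0}\rho_k^{2\nu}\Big)^{1/2},\qquad S_\infty=0 .$$

**Theorem 5.** *Assume Hypothesis 1. There is a $\delta>0$ such that, for every forcing sequence, every admissible sequence with $\|x_0-x_*\|<\delta$ and $r_0^\nu S_\nu<\delta$ converges to a solution $x_\infty$. Furthermore,*
$$\|x_k-x_0\|\le C(r_0+r_0^\nu S_\nu),\qquad\|x_\infty-\pi(x_0)\|\le C(r_0^2+r_0^\nu S_\nu).$$

*Proof.* We may assume $r_0>0$. While the iterates are near $x_*$, Lemma 1 and $\eta_k\ge\eta_{\min}$ give
$$r_{k+1}\le\eta_kr_k+C(1-\eta_k)r_k^2\le\eta_kr_k\,e^{C_1(r_k-r_{k+1})}$$
for a constant $C_1$. Put $\tilde r_k=r_ke^{C_1r_k}$. Then $\gamma_k=\tilde r_k/(\tilde r_0\rho_k)$ is nonincreasing, with $\gamma_0=1$. For small $\delta$, it follows that $r_k\le2r_0\rho_k$ and
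$$r_k-r_{k+1}\le\tilde r_k-\tilde r_{k+1}\le2r_0\rho_k\big[(1-\eta_k)+(\gamma_k-\gamma_{k+1})\big].$$
By (3.7) and Cauchy–Schwarz,
$$\sum\|Y(x_{k+1})-Y(x_k)\|\le Cr_0^\nu\sum\rho_k^\nu\big(\sqrt{1-\eta_k}+\sqrt{\gamma_k-\gamma_{k+1}}\big)+Cr_0^2\le C(r_0^\nu S_\nu+r_0^2).$$

This gives the bound on $\|x_k-x_0\|$. For small $\delta$, induction therefore keeps the iterates near $x_*$. The sequence $Y(x_k)$ converges, and $r_k\to0$ because $\rho_k\to0$. Hence $x_k$ converges to a solution. The last bound follows from $Y(x_0)=y_0+O(r_0^2)$. ∎

### 3.4 Sharpness

Assume $\nu<\infty$. We construct steps that make the direction of the residual travel around a circle.

Let $c$ be a round circle in $\mathbb S$, parametrized by arc length, with length $L$. Define
$$V(y)=\frac1L\oint_cB(y,0,\cdot),$$
and let $\varphi_T$ be the flow of $V$. Reversing $c$ reverses $V$. Call $c$ *wide* if its Euclidean center has norm less than $\eta_{\min}/2$.

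**Lemma 6.** *Some wide circle has $V\not\equiv0$.*

*Proof.* By Lemma 4, there is a $y$ for which the form $B(y,0,\cdot)$ is not exact. If $n=2$, its integral over $\mathbb S$ is nonzero.

If $n\ge3$, the sphere is simply connected, so the exterior derivative of the form is nonzero on some tangent 2-plane at some point $q$. In the great 2-sphere tangent to this plane at $q$, consider the circles about $q$ of angular radius $\alpha\in(0,\pi)$. By Stokes' theorem, their integrals are nonzero for small $\alpha$. The integral is analytic in $\alpha$, so it is nonzero for some $\alpha$ arbitrarily near $\pi/2$. ∎

Fix a wide circle and a forcing sequence. The construction has three parts.

*The angles.* Choose $\varepsilon_k\ge0$ with $\sum\varepsilon_k\le\frac12$ and $\sum\sqrt{\varepsilon_k}\,\rho_k^\nu\ge(\frac12\sum\rho_k^{2\nu})^{1/2}$. If the right side is finite, this is the equality case of Cauchy–Schwarz. If it is infinite, we use the fact that a nonnegative sequence outside $\ell^2$ has a divergent pairing with some nonnegative sequence in $\ell^2$.

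Define $\theta_k\in(0,\pi/2)$ by $\cos\theta_k=\eta_k(1-\varepsilon_k)$. Then $\cos\theta_k\ge\eta_{\min}/2$ and $\theta_k^2\ge2\max(1-\eta_k,\varepsilon_k)$. Also $\prod_{j<k}\cos\theta_j\ge\rho_k/2$. Therefore
$$\sum\theta_k=\infty,\qquad\sum_k\theta_k\prod_{j<k}\cos^\nu\theta_j\ge2^{-\nu-1}S_\nu.\tag{3.9}$$

*The directions.* Starting from $v_0=F(x_0)/r_0$, we choose $v_k\in\mathbb S$ with $v_k^Tv_{k+1}=\cos\theta_k$. First move along a shortest arc toward $c(0)$, until $v_k^Tc(0)\ge\cos\theta_k$. The mean of $v_k^Tc(\tau)$ is less than $\eta_{\min}/2$, so the next point can be taken on $c$. During this approach put $\sigma_k=\theta_k$. These numbers add up to at most $3\pi/2$.

Afterwards take $v_k=c(\tau_k)$, with $\tau_{k+1}=\tau_k+\sigma_k$ and $0<\sigma_k\le L/2$. This is possible because opposite points of $c$ have negative inner product. Comparing arcs and chords gives $\theta_k\le\sigma_k\le\frac\pi2\theta_k$.

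*The steps.* Orthogonal matrices $R_k$ absorb the nonlinear error, so that $q_k=F(x_k)/r_k$ equals $R_kv_k$ exactly.

**Algorithm STEER.** Let $R_0=I$ and $T_0=0$. For $k=0,1,\dots$:

1. Set $s_k=r_kF'(x_k)^+(\cos\theta_k\,R_kv_{k+1}-q_k)$ and $x_{k+1}=x_k+s_k$.
2. Let $R_{k+1}$ be $R_k$ followed by the plane rotation that takes $R_kv_{k+1}$ to $q_{k+1}$.
3. Set $h_k=\sigma_kr_k^\nu$ and $T_{k+1}=T_k+h_k$.

Here $\ell=r_k\cos\theta_k\,R_kv_{k+1}$, which is orthogonal to $F'(x_k)s_k$. So $s_k$ is a minimal-residual step for $\eta_k$.

**Lemma 7.** *There is a $\bar T>0$ with the following property. Let $x_0$ be near $x_*$, with $r_0>0$. As long as $T_k\le\bar T$, Algorithm STEER is well defined, $r_k>0$, and*
$$\|Y(x_k)-\varphi_{T_k}(Y(x_0))\|\le Cr_0(r_0+T_k).\tag{3.10}$$
*If $T_k\le\bar T$ for all $k$, then $x_k$ converges to a solution and $\lim T_k\ge\kappa r_0^\nu S_\nu$.*

*Proof.* We argue while the iterates remain near $x_*$. For small $\bar T$, (3.10) shows inductively that they do. Write $\Delta_k=r_k-r_{k+1}$ and $Y_k=Y(x_k)$.

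Since $\|s_k\|\le Cr_k\theta_k$,
$$F(x_{k+1})=r_k\cos\theta_k\,R_kv_{k+1}+O(r_k^2\theta_k^2).$$
Lemma 1, with $\eta=\cos\theta_k$, gives $r_k\theta_k^2\le C\Delta_k$. As $\cos\theta_k$ is bounded below,
$$r_{k+1}\ge r_k\cos\theta_k\,e^{-C\Delta_k},\qquad\|R_{k+1}-R_k\|\le C\Delta_k.\tag{3.11}$$
Hence $R_k=I+O(r_0)$ and $q_{k+1}-q_k=R_k(v_{k+1}-v_k)+O(\Delta_k)$. Equation (3.6) now reads
$$Y_{k+1}-Y_k=r_k^\nu B(Y_k,0,v_k)(v_{k+1}-v_k)+O(r_0h_k+r_0\Delta_k).\tag{3.12}$$

During the approach, both $T_k$ and $Y_k-Y_0$ are $O(r_0^2)$. On the circle, write
$$B(y,0,c(\tau))c'(\tau)=V(y)+\partial_\tau H(y,\tau),$$
where $H$ is smooth and $L$-periodic in $\tau$. Put $Z_k=Y_k-r_k^\nu H(Y_k,\tau_k)$, so that $Z_k=Y_k+O(r_0^2)$. Both $r_k^\nu\sigma_k^2$ and $r_k^\nu-r_{k+1}^\nu$ are $O(r_0\Delta_k)$. Taylor's theorem and (3.12) therefore give
$$Z_{k+1}=Z_k+h_kV(Z_k)+O(r_0h_k+r_0\Delta_k).$$
This is Euler's method for $V$, with steps $h_k\le Cr_0^2$ and perturbations of total size $O(r_0T_k+r_0^2)$. The discrete Gronwall inequality yields (3.10).

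If all $T_k\le\bar T$, then (3.12) shows that $Y_k$ converges. Lemma 1 gives $r_k\to0$, so $x_k$ converges to a solution. By (3.11), $r_k\ge e^{-Cr_0}r_0\prod_{j<k}\cos\theta_j$. With (3.9), this gives the lower bound on $\lim T_k$. ∎

Two operations will be used repeatedly.

A *halving step* is a step as in line 1 of STEER, with $\cos\theta_k=\eta_k/2$ and with any unit vector at angle $\theta_k$ from $q_k$ in place of $R_kv_{k+1}$. It is a minimal-residual step of length $O(r_k)$. Near $x_*$ it gives $0<r_{k+1}\le\frac23r_k$.

A *pass* is available when $S_\nu=\infty$. In that case every tail of the forcing sequence also has $S_\nu=\infty$. Let $|T|\le\bar T$, and let $x_j$ be any non-solution iterate near $x_*$. Restart STEER at $x_j$, with $c$ reversed if $T<0$. By Lemma 7, its elapsed time eventually exceeds $|T|$. Stop at the last iterate before this happens. These finitely many steps follow the flow from $Y(x_j)$ to $\varphi_T(Y(x_j))$ with error $O(r_j)$.

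**Theorem 6.** *Assume Hypothesis 1 and $\nu<\infty$. For every $p$ in an open dense subset of $M$ near $x_*$, and every neighborhood $W$ of $p$, there are $\delta,\kappa,C>0$ such that the following hold for every forcing sequence and every non-solution $x_0$ with $\|x_0-p\|<\delta$.*

1. *Some GINMU sequence of minimal-residual steps from $x_0$ stays in $W$ and converges to a solution $x_\infty$ with*
$$\|x_\infty-\pi(x_0)\|\ge\kappa\min(1,r_0^\nu S_\nu)-Cr_0^2.$$
2. *If $S_\nu=\infty$, some such sequence stays in $W$, has $F(x_k)\to0$, and does not converge.*

*Proof.* Take the circle of Lemma 6. Since $V$ is analytic, it is nonzero on an open dense set. Let $p$ be in this set, and write $Y_0=Y(x_0)$. Choose $T\in(0,\bar T]$ and $\delta$ small enough that the arc $\varphi_\tau(Y_0)$, $0\le\tau\le T$, stays well inside both $W$ and the region of initial points allowed in Lemma 7, and satisfies $\|\varphi_\tau(Y_0)-Y_0\|\ge\kappa\tau$.

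For assertion 1, run STEER. Suppose first that $T_k\le T$ for all $k$, with limit $T_\infty$. Then (3.10) gives
$$\|Y(x_\infty)-Y_0\|\ge(\kappa-Cr_0)T_\infty-Cr_0^2,$$
and Lemma 7 supplies the lower bound on $T_\infty$. Otherwise, stop at the last $k$ with $T_k\le T$ and continue with the exact steps $-F'(x)^+F(x)$. These are minimal-residual steps for every $\eta$. By Theorem 5 with a constant forcing sequence, they converge and move the iterate by $O(r_0)$. The total change in $Y$ is then at least $\kappa T-Cr_0$. In both cases the assertion follows for small $\delta$.

For assertion 2, repeat a cycle consisting of a halving step, a pass for time $T$, and a pass for time $-T$. The $i$th cycle begins with residual at most $(2/3)^ir_0$. It returns $Y$ to within $C(2/3)^ir_0$ of its value at the start of the cycle. The accumulated error is $O(r_0)$, so the construction stays in $W$. The values $Y(x_k)$ come within $O(r_0)$ of both $Y_0$ and $\varphi_T(Y_0)$ infinitely often. For small $\delta$, they cannot converge. ∎

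Theorems 5 and 6 give the criterion stated in the abstract.

**Corollary 1.** *Assume Hypothesis 1, and fix a forcing sequence. Then $x_*$ has a neighborhood from which all admissible GINMU sequences converge if and only if $S_\nu<\infty$.*

Two choices of forcing terms illustrate these results when $\nu<\infty$.

- Let $\eta_k=1-a/(k+k_0)$, with $a>0$ and $\eta_0\ge\eta_{\min}$. Then $\rho_k\asymp k^{-a}$, and the criterion is $a>1/(2\nu)$. For $1/(2\nu)<a\le1/2$, minimal-residual steps with equality in (2.1) have lengths of order $k^{-a-1/2}$. These sequences converge although their length is infinite.
- Let $\eta_k=\eta$ be constant. Then $S_\nu\asymp(1-\eta)^{-1/2}$. As $\eta\to1$, the largest initial residual that confines all admissible sequences to a fixed small distance from $x_0$ has exact order $(1-\eta)^{1/(2\nu)}$, near the points $p$ of Theorem 6. The proof of [11, Theorem 5], which allows overshooting, requires $r_0=O(1-\eta)$.

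### 3.5 Sets of Limit Points

**Theorem 7.** *Let $M_0$ be a connected, relatively open set of regular solutions, near which $F$ is analytic. Suppose $\dot JJ^T$ is nonsymmetric at every point of $M_0$ for every nonzero null vector $\xi$. Let the forcing sequence have $S_2=\infty$, and let $K\subset M_0$ be nonempty, compact and connected. Then, from every non-solution $x_0$ sufficiently near a given point of $M_0$, there is a GINMU sequence of minimal-residual steps whose set of limit points is $K$.*

*Proof.* Let $W\subset\mathbb R^m$ be open and $p,p'\in M_0\cap W$. Say that $p$ *leads to* $p'$ in $W$ if, for each $\varepsilon>0$, the following holds. From every non-solution sufficiently near $p$, at any index, finitely many minimal-residual GINMU steps lead within $W$ to a non-solution within $\varepsilon$ of $p'$. This relation is transitive.

Take $x_*=p$. By Lemma 3, $\nu=2$, so we may take $Y=y$. By (3.2), the great circle through the coordinate vectors $e_i,e_j$ has $V=\frac12\Omega_y(e_i,e_j)$. By (3.5), no nonzero null vector is orthogonal to all the $\Omega(e_i,e_j)$, so $d$ of these fields are independent at $p$.

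By the inverse function theorem, compositions of their flows for short times reach every $p'\in M_0$ near $p$. Using passes, we see that $p$ and $p'$ lead to each other in $W$. Consequently, any two points of a connected component of $M_0\cap W$ lead to each other in $W$.

Let $W_0=\mathbb R^m$, and for $i\ge1$ let $W_i$ be the open $1/i$-neighborhood of $K$. Let $K_i$ be the component of $M_0\cap W_i$ that contains $K$. It is open in $M_0$. Choose $p_1,p_2,\dots\in K$ so that every tail of this sequence is dense in $K$.

Call a non-solution *ready for stage $i$* if infinitely many halving steps from it satisfy (2.2), stay in $W_i$, and converge to a point of $K_i$. Such a run has length $O(r)$. Hence every non-solution sufficiently near a given point of $K_i$ is ready for stage $i$. In particular, $x_0$ is ready for stage $0$.

Suppose an iterate is ready for stage $i$, and let $p\in K_i$ be the limit of its halving run. Then $p$ leads to $p_{i+1}$ in $W_i$. After sufficiently many halving steps, we can therefore travel within $W_i$ to a point that is within $1/(i+1)$ of $p_{i+1}$ and is ready for stage $i+1$. Joining the stages gives the required sequence. ∎

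When $K$ is a single point, the theorem says that every solution in $M_0$ is a possible limit from the same initial guess.

## 4 Test Problems

### 4.1 The Bratu Problem

Let $F(u,\lambda)=\mathcal Lu+\lambda e^u$. Here $\mathcal L$ is the five-point Dirichlet Laplacian on an $N\times N$ interior grid, and the exponential is taken componentwise. The experiments in [11] use $N=50$.

**Theorem 8.** *If $N\ge3$, then $\nu=2$ at every regular solution. For forcing sequences with $S_2=\infty$, Theorem 7 applies to every connected component of the set of regular solutions.*

*Proof.* Put $g=e^u$ and $\xi=(w,\mu)$. Then
$$J=[\mathcal L+\lambda\operatorname{diag}g,\ g],\qquad\dot J=[D,\ (\operatorname{diag}g)w],$$
where $D$ is diagonal. For distinct non-adjacent nodes $i,j$, the $(i,j)$ entry of $\dot JJ^T$ is $g_iw_ig_j$.

Suppose $\dot JJ^T$ is symmetric. Then $w_i=w_j$ for all such pairs. Two adjacent nodes and their neighbors occupy at most eight nodes, so some further node is adjacent to neither. Hence $w=\alpha\mathbf 1$ for a scalar $\alpha$.

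The equation $J\xi=0$ becomes $\alpha\mathcal L\mathbf 1+(\lambda\alpha+\mu)g=0$. At a node with four interior neighbors, $\mathcal L\mathbf 1$ vanishes, so $\lambda\alpha+\mu=0$. At a corner it does not vanish, so $\alpha=0$. Thus $\xi=0$, and Lemma 3 completes the proof. ∎

### 4.2 A Newton–GMRES Iteration That Circles Forever

The sequences in Theorems 6–8 rely on a choice of step at each iteration. In the next example, the steps follow a fixed rule.

Identify $\mathbb R^4$ with $\mathbb C^2$ through the coordinates $(\operatorname{Re}u,\operatorname{Im}u,\operatorname{Re}\lambda,\operatorname{Im}\lambda)$, and let
$$F(u,\lambda)=g(w),\qquad g(w)=(i+|w|^2)w,\qquad w=u-\lambda^2/2 .$$
Put $\omega=\sqrt{1+|\lambda|^2}$. We use the adapted GMRES of [11, Appendix A] in real arithmetic, starting from zero and without preconditioning. Its Householder construction of $Q$ is applied to the orthonormal null vectors
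$$\xi_1=(i\lambda,i)/\omega,\qquad\xi_2=(\lambda,1)/\omega .$$
GMRES stops as soon as (2.1) holds with $\eta_k=1-r_k^4/4$.

**Theorem 9.** *This polynomial system has a full-rank Jacobian with $\|F'^+\|\le\sqrt2$ everywhere. Let $\lambda_*\neq0$, and let $x_0$ be any non-solution sufficiently near $(\lambda_*^2/2,\lambda_*)$. Then the iteration satisfies (2.2), $\sum(1-\eta_k)=\infty$, and*
$$r_k\sim(2k)^{-1/4}.$$
*Its set of limit points is $\{(\lambda^2/2,\lambda):|\lambda|=\varrho\}$ for some $\varrho>0$.*

*Proof.* Put $\beta=|w|^2$. In the basis $(w,iw)$, or $(1,i)$ if $w=0$,
$$g'(w)=\begin{pmatrix}3\beta&-1\\1&\beta\end{pmatrix}.$$
Its smallest singular value is at least its determinant divided by its Frobenius norm, which is $(1+3\beta^2)/\sqrt{2+10\beta^2}\ge1/\sqrt2$. Since $F'=g'(w)\circ(1,-\lambda)$, the first assertion follows.

Next we compute the step. The first Householder vector is $\xi_1+e_4$, which is orthogonal to $\xi_2$. The second is therefore $\xi_2+e_3$. As $\xi_1+e_4=i(\xi_2+e_3)$, the product of the reflections is the identity minus twice the projection onto the complex line through $\xi_2+e_3$. Applying it to $(\zeta,0)$ gives
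$$Q\zeta=(\zeta,-\bar\lambda\zeta)/\omega,\qquad F'Q=\omega\,g'(w).$$

In the basis $(w,iw)$, we have $F=(\beta,1)$ and $g'F=(3\beta^2-1,2\beta)$. The first GMRES iteration thus yields
$$F's=-\frac{\beta(1+3\beta^2)}{1-2\beta^2+9\beta^4}\,g'F .$$
Since $r^2=\beta+\beta^3$,
$$\|F's\|^2=r^6+O(r^{10}),\qquad\det(F,F's)=-r^4+O(r^8).\tag{4.1}$$

It follows that $\|\ell\|=r-\frac12r^5+O(r^9)$, so GMRES stops after one iteration. Lemma 1 gives (2.2). Also $\|s\|=O(r^3)$, and hence
$$r_{k+1}=r_k-\tfrac12r_k^5+O(r_k^6).\tag{4.2}$$

Finally we compute the drift. Parametrize the solution set by $\psi(y)=(y^2/2,y)$, $y\in\mathbb C$. The estimates above, and (3.2)–(3.3), hold uniformly near any compact part of it. At $\psi(y)$, take $\xi=(y\zeta,\zeta)$. Then $J=i(1,-y)$, $G=1+|y|^2$, and $\dot JJ^T$ is multiplication by $\zeta\bar y$. Formula (3.5) gives
$$(1+|y|^2)\operatorname{Re}\big(\bar\zeta\,\Omega_y(1,i)\big)=\frac{2\operatorname{Im}(\zeta\bar y)}{(1+|y|^2)^2},\qquad\text{so}\qquad\Omega_y(1,i)=\frac{2iy}{(1+|y|^2)^3}.$$
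By (3.2), (3.3) and (4.1),
$$y_{k+1}=y_k\Big(1-\frac{i\,r_k^4}{(1+|y_k|^2)^3}\Big)+O(r_k^5).\tag{4.3}$$

Equation (4.2) implies $\sum r_k^5\le3r_0$. By (4.3), the total variation of $|y_k|$ is $O(r_0)$. Inductively, $y_k$ stays in a compact annulus on which all the estimates are uniform, and $|y_k|\to\varrho>0$.

Equation (4.2) also gives $r_{k+1}^{-4}-r_k^{-4}\to2$, so $r_k^4\sim1/(2k)$. In particular, $\sum(1-\eta_k)=\infty$. By (4.3), the increments of $\arg y_k$ tend to zero and have sum $-\infty$. Every point of the circle $|y|=\varrho$ is therefore a limit point of $y_k$. ∎

Thus (2.3) cannot be deleted from Theorem 2, even for a polynomial system. By Theorem 3, an admissible GINMU sequence with $r_k=O(k^{-a})$ and $a>1/4$ cannot behave in this way.

### 4.3 Systems of Higher Order

For $u\in\mathbb C$, $\lambda\in\mathbb R$ and an integer $j\ge0$, let $F(u,\lambda)=e^{-i\lambda|u|^{2j}}u$. The null space is spanned by $(i|u|^{2j}u,1)$.

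Along a lift with $u=re^{i\phi}$, orthogonality to this vector gives $d\lambda=-r^{2j+2}d\phi$. Also $\arg F=\phi-r^{2j}\lambda$. One turn of the residual therefore changes $\lambda$ by $-2\pi r^{2j+2}/(1+r^{4j+2})$. Hence $\nu=2j+2$, so arbitrarily large finite orders occur.

## 5 Summary

### 5.1 Summary

Section 3.1 replaces the step-length hypothesis of [11] by a weaker summability condition when the Jacobian is Lipschitz. Sections 3.2–3.4 treat analytic systems near a regular solution, with admissible steps and forcing terms bounded away from zero. There, $S_\nu$ decides local convergence and gives matching bounds, up to constants and an $O(r_0^2)$ term, on how far inexactness can move the limit. Section 3.5 describes the possible sets of limit points under a nondegeneracy condition. Section 4 verifies that condition for the Bratu problem and gives a non-convergent Newton–GMRES iteration.

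Non-convergence requires forcing terms that come arbitrarily close to one. The backtracking method of [11] bounds its initial forcing terms by a fixed $\eta_{\max}<1$ and satisfies (2.3), so its convergence theorem is unaffected.

### 5.2 Future Work

For steps that may overshoot, which restarted GMRES can produce, Theorem 3 gives a sufficient condition and Theorem 6 a necessary one. We have not found the exact criterion for that larger class. We also do not know whether the Bratu problem has a non-convergent Newton–GMRES sequence with the Householder choice of $Q$ and a fixed preconditioner.
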